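# Unexposed Colluding Eavesdroppers: Secrecy Capacity under an Interference Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the general Gaussian wiretap channel with constrained colluding eavesdroppers, the eavesdroppers communicate only in the band of the legitimate link, so the legitimate receiver can hear them. We ask how much they gain from a given *exposure*, meaning the interference power at that receiver. Suppose first that every eavesdropper has a nonzero gain to the receiver. Then, for any number of eavesdroppers with any finite powers, the secrecy capacity tends to its non-colluding value as the exposure tends to zero. At every rate below that value, an energy test ensures with high probability that either an alarm is raised or the message is delivered secretly. Next, for two eavesdroppers and a legitimate signal-to-noise ratio above an explicit threshold, we determine the secrecy capacity as a function of the exposure. Above that threshold, this includes the secrecy capacity of the general Gaussian model of Mirmohseni and Papadimitratos, with jamming.

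## I. Introduction

In Wyner's wiretap channel [1], randomized encoding hides a message from an eavesdropper who knows the code and has unlimited computing power. The Gaussian secrecy capacity was found in [2]. Several eavesdroppers are usually treated either as isolated or as a single receiver with many antennas [3], [4]. The relevant signal-to-noise ratio (SNR) is then either the largest of their SNRs or the sum.

Mirmohseni and Papadimitratos [5] introduced an intermediate model, the *wiretap channel with constrained colluding eavesdroppers* (WTC-CCE). In its general form, the eavesdroppers collude by transmitting over the medium that the legitimate link uses. They gave lower bounds of cut-set type on the secrecy capacity. They also observed that such transmissions may expose the eavesdroppers, but exposure does not enter their definitions. We make it a constraint and ask: *how much can eavesdroppers collude without being exposed?*

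The square-root law for covert communication [6] suggests that the answer is "very little", but it does not settle the question. The receiver hears only one linear combination of the eavesdroppers' inputs. Two eavesdroppers that hold the same data can send strong signals which cancel at the receiver and still reach a third. Their observations are correlated, and they know the codebook. A group that manages to decode acquires such common data, and can also cancel the legitimate signal.

Inferring leakage from disturbance is the principle of quantum key distribution [7], and [8] studies a classical version with a single adversary who controls the channel state. Jammers with a noisy view of the codeword are treated in [9], [10], and wiretap channels with informed jammers in [11]. Adversaries with a prescribed communication budget appear in leakage-resilient secret sharing [12] and in the henchman problem [13]. None of these works limits collusion through the interference that it causes. We also know of no earlier capacity theorem for the general Gaussian WTC-CCE with active collusion links.

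### A. Our Contributions

Let $\theta(x)=\frac12\log(1+x)$. Let $S$ be the legitimate SNR, $s_j$ the SNR of eavesdropper $j$, and $s=\sum_j s_j$. Write $C_s(\Delta)$ for the secrecy capacity when the interference-to-noise ratio at the receiver is at most $\Delta$. The gains are known and the noises are independent. As in [5], the eavesdroppers communicate only through this channel, strictly causally, during the block.

Theorem 1 treats any number of eavesdroppers, each with a nonzero gain to the receiver and an arbitrary finite power. It gives
$$\lim_{\Delta\to0}C_s(\Delta)=\big[\theta(S)-\theta(\max_j s_j)\big]^+ .$$
This holds even when $S<s$, where perfect collusion leaves no secrecy. The receiver need not trust the exposure constraint, because it can enforce it with an alarm.

Theorem 2 treats two eavesdroppers. Let $J$ be the largest permitted jamming power. Let $\Gamma_j$ be the largest permitted power that the other eavesdropper $\bar j$, transmitting alone, can deliver to eavesdropper $j$. If $S>Js+\max\{J,s\}$, then
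$$C_s(\Delta)=\theta\Big(\frac{S}{1+J}\Big)-\theta(s)+\min_j\theta\Big(\frac{s_{\bar j}}{1+s_j+\Gamma_j}\Big).$$
For $\Delta=\infty$ and nonzero collusion gains, this strictly exceeds the rate of [5, Theorem 3]. We do not determine the capacity below the threshold.

Section II gives the model. Sections III and IV prove the two theorems, and Section V concludes.

## II. Channel Model and Preliminaries

Logarithms are natural, and $\phi_v$ is the $\mathcal N(0,v)$ density, extended to vectors as a product. A signal without a time index is the whole length-$n$ sequence, and $X^t=(X_1,\dots,X_t)$. The tuple $Z_{-j}$ omits the $j$th member of $Z=(Z_1,\dots,Z_k)$. "With high probability" (w.h.p.) means with probability tending to one. For random quantities, $o(n)$ is meant in probability.

With $k\ge2$ eavesdroppers, the legitimate receiver and eavesdropper $j$ observe
$$Y_t=\sqrt S\,X_t+V_t+N_t,\qquad V_t=\sum_j a_jU_{j,t},$$
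$$Y_{j,t}=\sqrt{s_j}\,X_t+\sum_{i\ne j}g_{ji}U_{i,t}+N_{j,t}.$$
Here $S,s_j>0$, and the noises are independent standard Gaussians. For $k=2$ this is the general Gaussian model of [5], with the noise powers and the legitimate power normalized to one.

**Definition 1.** A *code* of rate $R$ has a uniform message $M$ with $e^{nR+O(1)}$ values, a randomized encoder with $\|X\|^2\le n$, and a decoder $\hat M(Y)$. A *strategy* consists of maps $U_{j,t}=f_{j,t}(Y_j^{t-1})$ that always satisfy $\|U_j\|^2\le nP_j$, where $0<P_j<\infty$. The strategy may depend on the code.

**Definition 2.** Let $0<\Delta\le\infty$. A sequence of strategies is *$\Delta$-unexposed* if $\|V\|^2\le n\Delta$ w.h.p. A rate is achievable if some sequence of codes satisfies
$$\Pr(\hat M\ne M)\to0,\qquad \max_j\tfrac1n I(M;Y_j)\to0$$
against every $\Delta$-unexposed sequence. The supremum of the achievable rates is $C_s(\Delta)$.

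**Remark 1.** $C_s(\infty)$ is the secrecy capacity of [5]. There the legitimate users do not know the eavesdroppers' maps, so we require one code to work against all of them.

Both theorems use Wyner's random code. Let $L_1$ and $L_2$ be $e^{nR}$ and $e^{nR_s}$ rounded up to powers of two, and let $L=L_1L_2$. Draw independent codewords $x(m,l)\sim\mathcal N(0,I_n)$ for $m\le L_1$ and $l\le L_2$. To send $m$, choose $l$ uniformly and transmit $x(m,l)$. For a fixed codebook and strategy, $\mathsf P$ denotes the resulting law. We write $\mathsf Q$ for the law obtained with the same strategy when $X\sim\mathcal N(0,I_n)$, and $q$ for densities under $\mathsf Q$. W.h.p. the codebook is such that, under $\mathsf P$,
$$\mathbb E\|X\|^2\le 2n,\qquad \max_t\Big|\sum_{r\le t}(X_r^2-1)\Big|=o(n). \tag{1}$$

We always choose such a codebook. To meet the power constraint, scale the codewords by a factor slightly below one and replace the vanishing fraction that remain too long by zero. Our hypotheses are strict and our rates are continuous in $S$ and the $s_j$, so we ignore this adjustment.

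We use three standard facts.

**(F1)** If $\Pr(A\ne A')\le\epsilon$, then $I(M;A)\le I(M;A')+\log 2+\epsilon\log|\mathcal M|$, where $\mathcal M$ is the message set. This follows by revealing whether $A=A'$.

**(F2)** Let $\xi_t$ be a centered Gaussian of fixed variance, independent of $(\xi^{t-1},D^t)$, and let $\mathbb E\|D\|^2=O(n)$. By Doob's inequality, the partial sums of $\xi_tD_t$ and of $\xi_t^2-\mathbb E\xi_t^2$ are uniformly $o(n)$.

**(F3)** Let $\zeta_i(u)$ be at most $L$ i.i.d. random functions on a subset of a ball of radius $O(\sqrt n)$ in $\mathbb R^{O(n)}$. Suppose they are $e^{O(n)}$-Lipschitz, $|\zeta_i|\le b$ with $b\ge e^{-O(n)}$, and $\mathbb E|\zeta_i(u)|\le b'$. Then
$$\mathbb E\sup_u\Big|\sum_i\big(\zeta_i(u)-\mathbb E\zeta_i(u)\big)\Big|=O\big(n\sqrt{Lbb'}+n^2b\big).$$
This is Bernstein's inequality [14] applied on an exponentially fine net of $e^{O(n^2)}$ points.

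## III. Channel with $k$ Eavesdroppers

**Theorem 1.** *Let $a_j\ne0$ for all $j$, and let $0<R<\theta(S)-\theta(\max_js_j)$. There exist $\Delta_0>0$, a sequence of codes of rate $R$, and an alarm rule based on $Y$, none depending on $P_1,\dots,P_k$, with the following properties.*

*(a) For every sequence of strategies and every $j$, there is a random variable $\tilde Y_j$, independent of $M$ and defined on an extended probability space, such that*
$$\Pr\big(\text{no alarm and }(\hat M,Y_j)\ne(M,\tilde Y_j)\big)\to0 .$$

*(b) For every $\Delta_0$-unexposed sequence, $\Pr(\text{alarm})\to0$.*

*Consequently, whenever all $a_j\ne0$, $\lim_{\Delta\to0}C_s(\Delta)=[\theta(S)-\theta(\max_js_j)]^+$.*

*Proof:* We turn the collusion into a public conversation and stop it when the interference becomes noticeable. The stopped conversation carries little information. It therefore cannot distinguish the code from Gaussian noise, by the discrepancy method of communication complexity [15].

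*Splitting the noise.* Choose $R_s$ and $\eta\in(0,1)$ with
$$R_s>\max_j\theta\big(s_j/(1-\eta)\big),\qquad R+R_s<\theta(S).$$
Let $G=(g_{ji})$, with zero diagonal, and choose $\lambda>0$ with $\lambda GG^{\mathsf T}\preceq\eta I$. Write the eavesdroppers' noise vector at time $t$ as $N_t^\circ+G\xi_t+\omega_t$. Here $N^\circ_t,\xi_t,\omega_t$ are independent Gaussians with covariances $(1-\eta)I$, $\lambda I$ and $\eta I-\lambda GG^{\mathsf T}$. Put
$$Z_j=\sqrt{s_j}X+N_j^\circ,\qquad \Pi_j=U_j+\xi_j .$$
Then $Y_j=Z_j+\sum_ig_{ji}\Pi_i+\omega_j$. We condition on $\omega$; every estimate below is uniform in it. Thus $Y_j$ is a function of $(Z_j,\Pi)$, and $U_{j,t}$ is a function of $(Z_j^{t-1},\Pi^{t-1})$.

*Codebook generation.* Define
$$d_m=\sup\Big\{\mathbb E_{\mathsf Q}\prod_j\psi_j(Z_j)-\mathbb E_{\mathsf P}\Big[\prod_j\psi_j(Z_j)\,\Big|\,M=m\Big]\Big\},$$
where the supremum is over measurable $\psi_j:\mathbb R^n\to[0,1]$. Given $X=x$, the product has mean $\prod_jF_j(x)$, with $F_j(x)=\mathbb E[\psi_j(Z_j)\mid X=x]$.

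Multiplication is $\sqrt k$-Lipschitz on $[0,1]^k$. The vector contraction inequality [16] bounds the Rademacher average of a $\sqrt k$-Lipschitz function of $k$ classes by $\sqrt{2k}$ times the sum of their Rademacher averages. With independent uniform signs $\epsilon_l$, symmetrization therefore gives
$$\mathbb E d_m\le\frac{2\sqrt{2k}}{L_2}\sum_j\mathbb E\sup_{\psi_j}\sum_l\epsilon_lF_j(x(m,l)).$$
Let $w_j(z,x)=q(z|x)/q(z)$ be the likelihood ratio of $Z_j$. The $j$th expectation is at most
$$\int q(z)\,\mathbb E\Big|\sum_l\epsilon_lw_j(z,x(m,l))\Big|\,dz\le L_2\,\mathsf Q(w_j>b)+\sqrt{L_2b},$$
as one sees by splitting $w_j$ at level $b$. Take $\frac1n\log b$ strictly between $\theta(s_j/(1-\eta))$ and $R_s$. By Chernoff's bound, $\mathbb Ed_m$ is exponentially small.

The average maximum-likelihood error probability with $V=0$ is also exponentially small, since $R+R_s<\theta(S)$. Hence, for some $c>0$, we can fix a codebook for which this error probability and $L_1^{-1}\sum_md_m$ are both at most $e^{-cn}$. Put
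$$\kappa=1+\frac{s}{1-\eta},\qquad \beta=\frac{2\Delta_0}{\lambda\min_ja_j^2},$$
and choose $\Delta_0$ so that $4k\kappa\beta<c$ and $3\Delta_0<c$.

*Stopping rule.* Let $\hat V_t=\sum_ja_j\Pi_{j,t}$. Let $\tau$ be the first $t\le n$ with
$$\sum_{r\le t}\big(\hat V_r^2-\lambda\|a\|^2\big)>2n\Delta_0,$$
and let $\tau=\infty$ if there is none. In the *stopped run*, all $U_{j,t}$ are set to zero for $t>\tau$. It agrees with the original run through time $\tau$, and $U_{j,t}$ is still a function of $(Z_j^{t-1},\Pi^{t-1})$. We work with the stopped run unless stated otherwise. By (F2), under both $\mathsf P$ and $\mathsf Q$,
$$\max_t\Big|\sum_{r\le t}\big(\hat V_r^2-\lambda\|a\|^2-V_r^2\big)\Big|=o(n),\qquad\text{so}\quad \sum_{t\ne\tau}V_t^2\le3n\Delta_0\ \text{ w.h.p.} \tag{2}$$

The conditional density of $\Pi$ factors as
$$p(\pi|z)=\prod_j\alpha_j(\pi,z_j),\qquad \alpha_j=\prod_t\phi_\lambda(\pi_{j,t}-U_{j,t}).$$
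With $h=\frac12\log(2\pi e\lambda)$, the law of large numbers for $\xi_j$ gives
$$\log\alpha_j(\Pi,Z_j)=-nh+o(n). \tag{3}$$

*Information sent by one eavesdropper.* The quantity
$$\hat U_{j,t}=-\sum_{i\ne j}a_iU_{i,t}/a_j=U_{j,t}-V_t/a_j$$
is a function of $(Z_{-j},\Pi^{t-1})$. Therefore
$$p_j(\pi|z_{-j})=\prod_{i\ne j}\alpha_i\cdot\prod_t\Big[\big(1-\tfrac1n\big)\phi_\lambda(\pi_{j,t}-\hat U_{j,t})+\tfrac1n\phi_n(\pi_{j,t})\Big]$$
is a probability density in $\pi$. Bound the bracket below by its first term when $t\ne\tau$, and by its second term when $t=\tau$. The latter costs $O(\log n)$, since $\|\Pi_j\|=O(\sqrt n)$ w.h.p. By (2) and (F2), w.h.p. under $\mathsf Q$,
$$\log\frac{p(\Pi|Z)}{p_j(\Pi|Z_{-j})}\le\frac1{2\lambda}\sum_{t<\tau}\Big(\frac{V_t^2}{a_j^2}+\frac{2\xi_{j,t}V_t}{a_j}\Big)+O(\log n)\le n\beta . \tag{4}$$

*Information sent by all eavesdroppers.* We need an approximate tensorization of entropy, of the kind studied in [17]. Let $\mu$ be a law for $Z$ with $D(\mu\|\mathsf Q_Z)<\infty$. Extend it to $(X,Z)$ using $\mathsf Q_{X|Z}$, and write $\mathsf D(A)=D(\mu_A\|\mathsf Q_A)$. Then $\mathsf D(X,Z)=\mathsf D(Z)$.

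Under $\mathsf Q$, $X$ and $\mathbb E[X|Z]$ have squared correlation $1-1/\kappa$. The Ornstein–Uhlenbeck channel with correlation $\rho$ contracts relative entropy to the Gaussian by the factor $\rho^2$ [18]. Hence $\mathsf D(X)\le(1-1/\kappa)\mathsf D(Z)$. Han's inequality [14] for the product measure $\mathsf Q_{Z|X}$, followed by data processing, now gives
$$\frac{\mathsf D(Z)}{\kappa}\le\mathsf D(X,Z)-\mathsf D(X)\le\sum_j\big[\mathsf D(X,Z)-\mathsf D(X,Z_{-j})\big]\le\sum_j\big[\mathsf D(Z)-\mathsf D(Z_{-j})\big]. \tag{5}$$

We claim that, w.h.p. under $\mathsf Q$,
$$\log\frac{p(\Pi|Z)}{q(\Pi)}\le2k\kappa\beta n . \tag{6}$$
We use a change of measure, as in [19]. If the claim fails, then along a subsequence there is an event of probability at least some $\epsilon>0$ on which (6) fails and every log-ratio in (4) is at most $n\beta$. Let $\mu$ be the law of $(Z,\Pi)$ conditioned on that event. Apply (5) to each $\mu_{Z|\Pi=\pi}$ and average over $\pi$:
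$$\begin{aligned}2k\kappa\beta n&\le D(\mu_{Z|\Pi}\|\mathsf Q_Z\,|\,\mu)\le\kappa\sum_jD(\mu_{Z_j|Z_{-j}\Pi}\|\mathsf Q_{Z_j|Z_{-j}}\,|\,\mu)\\&\le\kappa\sum_jD(\mu\|\mathsf Q_Z\,p_j)\le k\kappa\big(n\beta+\log\tfrac1\epsilon\big).\end{aligned}$$
The first inequality uses $D(\mu_{Z|\Pi}\|\mathsf Q_{Z|\Pi}\,|\,\mu)\ge0$, and the third is the chain rule. For large $n$ this is a contradiction.

*Analysis of information leakage.* By (3) and (6), w.h.p. under $\mathsf Q$ we have $\alpha_i\le e^{-n(h-\beta)}$ for every $i$, and $\Pi$ lies in
$$\mathcal T=\{\pi:q(\pi)\ge e^{-n(kh+3k\kappa\beta)}\}.$$
This set has volume at most $e^{n(kh+3k\kappa\beta)}$.

Let $\mathcal D$ be any event determined by $(Z_j,\Pi)$. For each $\pi\in\mathcal T$, apply the definition of $d_m$ to $\psi_i=\min\{1,e^{n(h-\beta)}\alpha_i(\pi,\cdot)\}$, with $\psi_j$ multiplied by the indicator of $\mathcal D$. Integrating over $\mathcal T$ gives
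$$\mathsf P(\mathcal D\mid M=m)\ge\mathsf Q(\mathcal D)-o(1)-e^{4k\kappa\beta n}d_m,$$
uniformly in $\mathcal D$ and $m$. Therefore
$$\|\mathsf P_{MZ_j\Pi}-\mathsf P_M\times\mathsf Q_{Z_j\Pi}\|_{TV}\to0. \tag{7}$$
After averaging over $\omega$, the stopped $Y_j$ can thus be coupled to agree w.h.p. with some $\tilde Y_j$ independent of $M$.

*Alarm.* The receiver raises an alarm if $\sum_{r\le t}(Y_r^2-1-S)>\frac32n\Delta_0$ for some $t$.

Under $\mathsf Q$, $Z_{1,t}$ is independent of $(Z^{t-1},\Pi^t)$. Hence the partial sums of $Z_{1,t}\hat V_t$ are uniformly $o(n)$. By (7), the same holds under $\mathsf P$. The difference
$$Z_{1,t}\hat V_t-\sqrt{s_1}X_tV_t=N^\circ_{1,t}\hat V_t+\sqrt{s_1}X_t\sum_ja_j\xi_{j,t}$$
is covered by (F2). So the partial sums of $X_tV_t$ are also uniformly $o(n)$. With (1) and (F2), this gives, under $\mathsf P$ and uniformly in $t$,
$$\sum_{r\le t}(Y_r^2-1-S)=\sum_{r\le t}V_r^2+o(n).$$

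Compare this with (2). Outside an event of vanishing probability, $\tau<\infty$ forces an alarm by time $\tau$, and so also in the original run. Likewise, $\|V\|^2\le n\Delta_0$ in the original run forces $\tau=\infty$ and no alarm. This proves (b), and it shows that w.h.p. the two runs coincide unless there is an alarm.

*Decoding.* Use the maximum-likelihood decoder for $V=0$. The noise $N$ is independent of $(X,V)$. By Cauchy–Schwarz, $\Pr(N+v\in\mathcal B)\le e^{\|v\|^2/2}\Pr(N\in\mathcal B)^{1/2}$ for every set $\mathcal B$. By (2) and Jensen's inequality,
$$\Pr(\hat M\ne M,\ \tau=\infty)\le e^{(3\Delta_0-c)n/2}+o(1)\to0 .$$
This proves (a).

Parts (a) and (b) and (F1) show that $C_s(\Delta)\ge R$ for $\Delta\le\Delta_0$. Silent eavesdroppers and [2] give the matching upper bound on the limit. ∎

## IV. Channel with Two Eavesdroppers

Let $k=2$, allow arbitrary real $a_j$, and put
$$J=\min\Big\{\Delta,\big(|a_1|\sqrt{P_1}+|a_2|\sqrt{P_2}\big)^2\Big\},\qquad \Gamma_j=g_{j\bar j}^2\min\{P_{\bar j},\Delta/a_{\bar j}^2\},$$
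with $\Delta/0=\infty$. Define
$$\Lambda_j=\theta(s)-\theta\Big(\frac{s_{\bar j}}{1+s_j+\Gamma_j}\Big)=\theta\Big(s_j+\frac{s_{\bar j}\Gamma_j}{1+s+\Gamma_j}\Big). \tag{8}$$
This is the Gaussian compress-and-forward rate [20] with eavesdropper $\bar j$ as the relay.

**Theorem 2.** *If $k=2$ and $S>Js+\max\{J,s\}$, then*
$$C_s(\Delta)=\theta\Big(\frac S{1+J}\Big)-\max\{\Lambda_1,\Lambda_2\}. \tag{9}$$
*The right side is an upper bound whenever $S\ge(1+J)s$.*

In this section $Z_j=\sqrt{s_j}X+N_j$. Each $Y_j$ is a function of $Z=(Z_1,Z_2)$, and $U_{j,t}$ and $V_t$ are functions of $Z^{t-1}$. Put
$$\sigma^2=\frac1{1+s},\qquad T=\sigma^2\sum_j\sqrt{s_j}Z_j .$$
Under $\mathsf Q$ we have $X=T+W$, where $W\sim\mathcal N(0,\sigma^2I_n)$ is independent of $Z$.

*Proof of achievability:* We bound the information density under $\mathsf Q$, show that this bound controls the leakage of the actual code, and then handle the jamming.

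*Codebook generation.* The hypothesis says that $S>(1+J)s$ and $J/S<\sigma^2$. Given $R>0$ below (9), choose $R_s>\max_j\Lambda_j$ with
$$\theta(s)<R+R_s<\theta\big(S/(1+J)\big).$$
The total rate exceeds $\theta(s)$, so by soft covering [21] the codebook w.h.p. satisfies
$$\|\mathsf P_Z-\mathsf Q_Z\|_{TV}\to0. \tag{10}$$
In particular, an unexposed sequence has $\|V\|^2\le nJ$ w.h.p. under both laws.

Fix a small $\delta>0$, and call $x$ *regular* if $\|x\|^2\le n(1+\delta)$. Fix $b$ with $\frac1n\log b$ a constant strictly between $\theta(s)$ and $R+R_s$. Let $\mathcal Z=\{z:\|z\|^2\le n(s+3)\}$, and put
$$w(z,x)=\frac{q(z|x)}{q(z)},\qquad \bar w(z,x)=\min\{w(z,x),b\}\,\mathbf 1\{x\text{ regular}\}.$$
The function $\bar w$ is $O(b\sqrt n)$-Lipschitz in $z\in\mathcal Z$, and its mean over a random codeword is at most one. The event
$$Z\in\mathcal Z,\qquad \bar w(Z,X)=w(Z,X) \tag{11}$$
holds w.h.p. under $\mathsf Q$. By Markov's inequality, it also holds w.h.p. under $\mathsf P$ for all but a vanishing fraction of codebooks.

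*Information density under $\mathsf Q$.* We show that, for every $\epsilon>0$,
$$\mathsf Q\Big(\log\frac{q(X|Y_j)}{q(X)}>n(\Lambda_j+\epsilon)\Big)\to0. \tag{12}$$
The argument follows the entropy-power converse for relays that do not know the codebook [22], adapted to interactive in-band signalling.

Take $j=1$ and $\Sigma=1+s_1+\Gamma_1$. Let $D=g_{12}U_2$ if $\Gamma_1=g_{12}^2P_2$, and let $D=g_{12}V/a_2$ otherwise. In both cases $\|D\|^2\le n\Gamma_1$ w.h.p., and
$$Z_{1,t}+D_t=Y_{1,t}+\chi_t(Y_1^{t-1}),$$
where $\chi_t$ is $0$ or $g_{12}a_1U_{1,t}/a_2$, respectively. By (F2), $\|Z_1+D\|^2\le n\Sigma+o(n)$. By Markov's inequality, w.h.p. $q(Y_1)$ is at least $1/n$ times the value at $Y_1$ of the density $\prod_t\phi_\Sigma(y_t+\chi_t(y^{t-1}))$. Hence
$$\log q(Y_1)\ge-\tfrac n2\log(2\pi e\Sigma)-o(n).$$

The map $(T,Z_1)\mapsto(T,Y_1)$ adds a function of earlier coordinates to each $Z_{1,t}$. It is therefore a volume-preserving bijection. The pairs $(T_t,Z_{1,t})$ are i.i.d. Gaussian with covariance determinant $s_2\sigma^2$, so $\log q(T,Y_1)=-\frac n2\log((2\pi e)^2s_2\sigma^2)+o(n)$. Thus
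$$\log q(T|Y_1)\le-\tfrac n2\log(2\pi e\rho)+o(n),\qquad\rho=s_2\sigma^2/\Sigma. \tag{13}$$

Fix $0<\rho''<\rho'<\rho$ and a value $y$ of $Y_1$. Let $f$ be the conditional density of $T$, set to zero where it exceeds $(2\pi e\rho')^{-n/2}$. By (13), the discarded mass vanishes on average over $y$. The set
$$\mathcal B=\{x:q(x|y)>(2\pi e(\rho''+\sigma^2))^{-n/2}\}$$
has volume at most $(2\pi e(\rho''+\sigma^2))^{n/2}$. Let $\mathcal B^*$ be the centered ball of the latter volume, and let $T^*$ be uniform on the centered ball of volume $(2\pi e\rho')^{n/2}$.

By Riesz's inequality [23], the integral below does not decrease when $f$ and $\mathbf 1_{\mathcal B}$ are replaced by their symmetric decreasing rearrangements. Moving the mass of $f$ toward the origin, subject to its upper bound, then gives
$$\int_{\mathcal B}f*\phi_{\sigma^2}\le\Pr(T^*+W\in\mathcal B^*).$$
The right side tends to zero, because $\|T^*+W\|^2/n\to\rho'+\sigma^2$ while $\mathcal B^*$ has squared radius $n(\rho''+\sigma^2)+o(n)$. Finally, $\log q(X)=-\frac n2\log(2\pi e)+o(n)$ and $-\frac12\log(\rho+\sigma^2)=\Lambda_1$. This proves (12).

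*Analysis of information leakage.* The strategy depends on the codebook, so we need an estimate that is uniform over strategies. Put $\ell=L_2/n$. For a sub-probability measure $\mu$ on $\mathcal Z$, let
$$H_\mu(x)=\min\Big\{\ell,\int\bar w(z,x)\,\mu(dz)\Big\}.$$
Over a random codeword, $\mathbb EH_\mu\le1$ and $\mathbb EH_\mu^2\le\ell$. For a set $\mathcal S$ of messages, put
$$G_{\mathcal S}=\sup_\mu\sum_{m\in\mathcal S}\sum_l\big(\mathbb EH_\mu-H_\mu(x(m,l))\big).$$
Symmetrization, the contraction principle [14] and (F3) give, uniformly in $\mathcal S$,
$$\mathbb EG_{\mathcal S}\le2\,\mathbb E\sup_{z\in\mathcal Z}\Big|\sum_{m\in\mathcal S,\,l}\epsilon_{ml}\,\bar w(z,x(m,l))\Big|=o(L).$$
Bousquet's inequality [14], for summands bounded by $\ell$ with total variance at most $L\ell$, says that
$$G_{\mathcal S}\le2\,\mathbb EG_{\mathcal S}+\sqrt{2L\ell t}+2\ell t$$
with probability at least $1-e^{-t}$. Take $t=L_1$ and a union bound over the $2^{L_1}$ sets. W.h.p. the codebook then satisfies
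$$\sup_\mu\frac1{L_1}\sum_m\Big(\mathbb EH_\mu-\frac1{L_2}\sum_lH_\mu(x(m,l))\Big)^+=o(1). \tag{14}$$

Now take any unexposed sequence. Let $\mu_y$ be $\mathsf Q_{Z|Y_j=y}$ restricted to $\mathcal Z$, and let
$$F_y(x)=\frac{q(y|x)}{q(y)}=\mathbb E_{\mathsf Q}[w(Z,x)\mid Y_j=y]\ \ge\ H_{\mu_y}(x).$$
By (14),
$$\begin{aligned}\|\mathsf P_{MY_j}-\mathsf P_M\times\mathsf Q_{Y_j}\|_{TV}&=\int q(y)\,\frac1{L_1}\sum_m\Big(1-\frac1{L_2}\sum_lF_y(x(m,l))\Big)^+dy\\&\le1-\int q(y)\,\mathbb EH_{\mu_y}\,dy+o(1).\end{aligned}$$
The last integral is at least the $\mathsf Q$-probability that (11) holds and $F_{Y_j}(X)\le\ell$. This tends to one by (12), since $R_s>\Lambda_j$. By (F1), $I(M;Y_j)=o(n)$.

*Decoding.* Let $\bar Y,\bar V,\bar N$ denote $Y,V,N$ divided by $\sqrt S$, and put
$$\kappa_1=1+\frac{1+J}S+\delta,\qquad\kappa_2=1-\sigma^2+\frac JS+\delta .$$
Say that $x$ *matches* $y$ if $x$ is regular, $\|y\|^2\le n\kappa_1$ and $\langle x,y\rangle\ge n(1-\delta)$. The decoder looks for a unique codeword that matches $\bar Y$.

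By (F2), $\langle T,V\rangle=o(n)$ under $\mathsf Q$. By (10), this also holds under $\mathsf P$. Since $T=(1-\sigma^2)X+\sigma^2\sum_j\sqrt{s_j}N_j$, (F2) gives $\langle X,V\rangle=o(n)$ under $\mathsf P$. Hence w.h.p. the transmitted codeword matches $\bar Y$, and
$$\|T+\bar V\|^2\le n\kappa_2. \tag{15}$$

To exclude other matches we use, as in [9], [10], the fact that exponentially many codewords remain plausible given $Z$. Split the codebook into halves $\mathcal C_0,\mathcal C_1$ according to one bit of the index $(m,l)$. Let $\mathcal D$ be the set of $y$ matched by some word of $\mathcal C_1$.

For $x_i\in\mathcal C_1$ and $\|u\|^2\le n\kappa_2$, let $\zeta_i(u)$ be the probability, over independent Gaussians $W$ and $\bar N$, that $x_i$ matches $u+W+\bar N$. For small $\delta$ there is $c>0$ with
$$\zeta_i(u)\le e^{-cn},\qquad L\,\mathbb E\zeta_i(u)\le e^{-cn}.$$
The first bound is a Gaussian tail bound: $J/S<\sigma^2$ implies $\langle x_i,u\rangle\le n(1-2\delta)$ for regular $x_i$. For the second, a match requires the angle between $x_i$ and $y$ to have squared cosine at least $(1-\delta)^2/((1+\delta)\kappa_1)$. A spherical cap of this angle has measure $\exp\{-n[\theta(S/(1+J))-O(\delta)]\}$. By (F3),
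$$\mathbb E\sup_{\|u\|^2\le n\kappa_2}\Pr(u+W+\bar N\in\mathcal D)=O(n^2e^{-cn}). \tag{16}$$

Next, condition on $\mathcal C_1$. For $x_i\in\mathcal C_0$, let
$$\zeta_i'(z,v)=\bar w(z,x_i)\Pr(x_i+v+\bar N\in\mathcal D),$$
where $z\in\mathcal Z$ and $\|T(z)+v\|^2\le n\kappa_2$. Its mean over $x_i$ is at most $\Pr(T(z)+v+W+\bar N\in\mathcal D)$. By (F3) and (16), the quantity $\sup_{z,v}L^{-1}\sum_i\zeta_i'(z,v)$ has exponentially small expectation.

For every strategy, this supremum bounds the probability that a word of $\mathcal C_0$ is sent, (11) and (15) hold, and $\bar Y\in\mathcal D$. Distinct indices differ in some bit. Summing over the $O(n)$ choices of bit and half therefore shows that, for all but a vanishing fraction of codebooks, false matches have vanishing probability. Every property required of the codebook holds w.h.p., so some codebook has them all. ∎

*Proof of the converse:* Let $R$ be achievable and let $S\ge(1+J)s$. The error probability and the leakage rate vanish uniformly over strategies that always satisfy $\|V\|^2\le n\Delta$. We may therefore average over such strategies, that is, give the eavesdroppers shared randomness $\Omega$. We test reliability with one attack and secrecy with another. Fix $\delta\in(0,1)$ and an integer $K$.

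*Jamming.* Let $\xi\sim\mathcal N(0,(1-\delta)I_n)$ be shared, replaced by zero in the rare case $\|\xi\|^2>n$. Send $U_j=c_j\xi$, with $c_j^2\le P_j$ and $\sum_ja_jc_j=\sqrt J$. It follows that the code is reliable over the Gaussian channel with SNR
$$\gamma=\frac{S}{1+(1-\delta)J}\ge s .$$

*Power profile.* Divide time into $K$ blocks of length $n/K+O(1)$. Round the power of $X$ in block $i$ up to a multiple $p_i$ of $\delta$, so that $K^{-1}\sum_ip_i\le1+2\delta$ for large $n$. The number of profiles is bounded independently of $n$. Along a subsequence, one fixed profile therefore occurs on an event $\mathcal E$ whose probability is bounded away from zero.

Given $\mathcal E$, the message has entropy $nR-O(1)$, the error probability still vanishes, and the leakage is still $o(n)$. We condition on $\mathcal E$ from now on.

*Collusion.* Put
$$A(p)=\frac{s_2p}{1+s_1p},\qquad B(p)=\frac{1+s_1p}{1+s_1p+\Gamma_1}.$$
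Assume $\Gamma_1>0$; otherwise nothing is sent and (17) below holds with $B\equiv1$. Eavesdropper 1 stays silent. In block $i+1$, eavesdropper 2 uses a fresh random spherical codebook of power $\min\{P_2,\Delta/a_2^2\}$.

The interference $Z_1$ is independent of this codebook and has power at most $1+s_1p_{i+1}+o(1)$. Nearest-neighbor decoding of such a codebook achieves the Gaussian-noise rate against any independent noise of that power [24]. So any rate below $C_i=-\frac12\log B(p_{i+1})$ can be conveyed. Eavesdropper 1 decodes, subtracts the codeword, and recovers $Z_1$ w.h.p.

This link is used to convey $\hat Z=Z_2+\mathcal N(0,\nu_iI)$ on block $i<K$, where $\nu_i$ satisfies
$$r_i:=\theta\big((1+A(p_i))/\nu_i\big)<C_i .$$
Since $X$ is arbitrary, we use the Poisson matching lemma [25, Lemma 1]. It provides shared randomness that selects a sample $\tilde u_\mu\sim\mu$ for every law $\mu$ with a density, in such a way that
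$$\Pr(\tilde u_{\mu'}\ne\tilde u_\mu\mid\tilde u_\mu)\le\frac{d\mu}{d\mu'}(\tilde u_\mu).$$
As in [25, Theorem 3], eavesdropper 2 samples $\hat Z$ together with a uniform index of rate between $r_i$ and $C_i$, and sends the index. Eavesdropper 1 samples from the law that fixes this index and gives $\hat Z$ the distribution
$$\mathcal N\big(h_iZ_1,\ (\nu_i+1+A(p_i))I\big),\qquad h_i=\frac{\sqrt{s_1s_2}\,p_i}{1+s_1p_i}.$$
On $\mathcal E$, the power of $\hat Z-h_iZ_1$ is at most
$$\frac{s_2p_i}{(1+s_1p_i)^2}+h_i^2+1+\nu_i+o(1)=\nu_i+1+A(p_i)+o(1).$$
The log-ratio of the two Gaussian densities is thus at most $nr_i/K+o(n)$, so the samples agree w.h.p. By (F1), $I(M;Z_1,\hat Z)\le I(M;Y_1,\Omega)+o(n)=o(n)$.

*Rate bound.* On block $i<K$, the pair $(Z_1,\hat Z)$ is equivalent to a scalar Gaussian channel with power gain $e_i=s_1+s_2/(1+\nu_i)\le\gamma$. Put $e_K=0$. Realize these channels as a degraded version $Z^*$ of the jammed output $Y$. Fano's inequality gives
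$$nR\le I(M;Y)-I(M;Z^*)+o(n)\le\sum_tI(X_t;Y_t|Z_t^*)+o(n).$$
Gaussian inputs maximize each term [2], and $\theta(\gamma p)-\theta(e_ip)$ is concave and nondecreasing in $p$. Hence
$$R\le \frac1K\sum_i\big[\theta(\gamma p_i)-\theta(e_ip_i)\big].$$

Let $r_i\uparrow C_i$. Direct substitution shows that $\theta(e_ip_i)\to\theta(sp_i)-\theta(A(p_i)B(p_{i+1}))$. With $p_{K+1}=p_1$, we obtain
$$R\le\frac1K\sum_{i=1}^K\Big[\theta(\gamma p_i)-\theta(sp_i)+\theta\big(A(p_i)B(p_{i+1})\big)\Big]+\frac{\theta(sK(1+2\delta))}K. \tag{17}$$

Both $A$ and $B$ are nondecreasing, and $\theta(xy)$ has a positive mixed derivative. The sum is therefore largest when the values of $A$ and $B$ are paired in the same order, so we may replace $B(p_{i+1})$ by $B(p_i)$. The summand becomes
$$\Phi(p_i),\qquad\Phi(p)=\theta(\gamma p)-\theta(sp)+\theta\Big(\frac{s_2p}{1+s_1p+\Gamma_1}\Big).$$
Since $\gamma\ge s$, $\Phi$ is concave and nondecreasing. The average in (17) is thus at most $\Phi(1+2\delta)$. Letting $K\to\infty$ and $\delta\to0$ gives $R\le\theta(S/(1+J))-\Lambda_1$. Exchanging the eavesdroppers completes the proof. ∎

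**Remark 2.** Once $a_j^2P_j\ge\Delta$ for both $j$, the capacity (9) does not depend on the powers. In this regime, two eavesdroppers gain nothing from strong signals that cancel at the receiver. Setting $J=\Gamma_1=\Gamma_2=0$ gives the non-colluding capacity, and $J=0$, $\Gamma_j\to\infty$ gives the perfect-collusion capacity. If $a_2=0$, $g_{12}\ne0$, $s_1\ge s_2$ and $S>s$, then (9) stays bounded away from the non-colluding capacity as $\Delta\to0$. So the assumption $a_j\ne0$ in Theorem 1 cannot be dropped.

**Remark 3.** Without jamming, the hypothesis of Theorem 2 says only that the perfect-collusion capacity is positive. With jamming, some threshold is necessary. If $J>S$, the eavesdroppers can send a second codeword and the capacity is zero, as in [26].

To compare with [5], take $\Delta=\infty$. Setting $\rho_1=\rho_2=0$ and $\rho_{12}\to\pm1$ in [5, Theorem 3] shows that the rate stated there is at most
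$$\theta\Big(\frac S{1+J}\Big)-\min\Big\{\theta(s),\ \max_j\theta(s_j+\Gamma_j)\Big\}.$$
By (8), this is strictly below (9) whenever $g_{12}g_{21}\ne0$.

For example, take $s_j=P_j=1$, $a_j^2=0.2$, $g_{j\bar j}^2=0.6$ and $S=10$. The earlier rate is at most $0.67$ bits per channel use, while the capacity is $0.80$ bits. An exposure limit of $\Delta=0.02$ raises the capacity to $1.21$ bits, close to the non-colluding value of $1.23$ bits.

## V. Conclusion

We made exposure a quantitative constraint in the Gaussian WTC-CCE. If the receiver hears every eavesdropper, an energy alarm protects all rates below the non-colluding capacity against any finite collusion powers. For two eavesdroppers and $S>Js+\max\{J,s\}$, the exact trade-off is set by two attacks: coherent Gaussian jamming and compress-and-forward relaying. The exact trade-off remains open below this threshold and for three or more eavesdroppers.
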